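\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\geo}{\operatorname{geo}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf Stabilization and Linear Quadratic Optimal Control for Discrete-time Markov Jump Linear Systems with Unknown Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Han, Li, Wang and Zhang characterized mean square stabilizability of a Markov jump linear system with a known transition matrix by a coupled algebraic Riccati equation (CARE). This paper removes the assumption that the transition matrix is known. The state and the mode are observed, and the transition matrix is only known to belong to a set $\cP$, which may be any countable union of compact sets. We prove that one causal controller stabilizes the system for all members of $\cP$ if and only if the CARE, with identity weights, has a positive definite solution at every entrywise weighted geometric mean of members of $\cP$. For convex $\cP$, it is therefore enough that each member be stabilizable separately. We also determine which continuous profiles of decay rates can be achieved. For compact $\cP$, we give an explicit exponentially stabilizing controller. If in addition the input weights are positive definite and exact observability holds, we obtain the Bayesian optimal controller and the minimax optimal cost. When $\cP$ is a single matrix, the theorem of Han et al.\ is recovered.
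\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLS) describe plants whose dynamics change at random among finitely many modes, for instance because of component failures or lost packets. Their basic theory is presented in \cite{CFM05}. The dynamics of each mode can often be modeled accurately, while the probabilities of the jumps are much harder to obtain.

For a known transition matrix, the link between stabilization and coupled Riccati equations goes back at least to Chizeck, Willsky and Castanon \cite{CWC86}. Costa and do Val \cite{CV02} established it under weak detectability. Han, Li, Wang and Zhang \cite[Theorem 3]{HLWZ} assumed positive definite input weights and exact observability. They proved that the system is mean square stabilizable exactly when the coupled algebraic Riccati equation (CARE) has a unique positive definite solution, which then gives the optimal controller and cost. Later work treats indefinite weights \cite{LHZ} and chains on Borel spaces \cite{XHZD}. For a related modified Riccati equation, Zheng and Qiu \cite{ZQ18} found the exact condition for a stabilizing solution. In all these results the controller is computed from the true law of the randomness.

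For uncertain transition probabilities, the usual approach seeks one fixed gain per mode by linear matrix inequalities. This was done for polytopes of transition matrices in \cite{CABM99,dS06} and for partly unknown matrices in \cite{ZB09,ZL10}. Such conditions certify a fixed gain, and their failure does not exclude a controller that adapts to the observed jumps. Data-based designs were studied in \cite{SSP19,Sat21}, with guarantees that hold with high probability over the data. These guarantees do not by themselves give mean square stability of the adaptive loop, since rare and misleading mode sequences can dominate the second moment. Exact conditions for adaptive stabilization have been obtained for a different problem, in which the mode itself is hidden \cite{XG01,Guo26}.

In summary, we know of no necessary and sufficient condition for mean square stabilization by general causal controllers when the mode is observed but its transition matrix is unknown. This paper gives one for every $\sigma$-compact set $\cP$ of candidates. The condition is that the CARE of \cite{HLWZ} be solvable on the \emph{geometric hull} of $\cP$, whose elements need not be stochastic (Theorem \ref{t1}). Theorem \ref{t2} characterizes the achievable decay rates. For convex $\cP$, ignorance of the transition matrix costs nothing in stabilizability or in worst-case rate (Corollary \ref{c1}). For compact $\cP$, Theorem \ref{t3} extends the optimality part of \cite[Theorem 3]{HLWZ} under the corresponding assumptions on the weights. Section 4 shows that in general the geometric hull can be replaced neither by $\cP$ nor by its convex hull. It also shows that fixed gains and certainty equivalence can both fail where our controller succeeds.

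The proofs borrow several known ideas. Geometric means of transition matrices occur in hypothesis testing for Markov chains \cite{Koo60}. Our controller is tuned by the online gradient method of Zinkevich \cite{Zin03}, and is analyzed by a frozen-parameter Lyapunov argument in the manner of Desoer \cite{Des70}. The key step is to use the regret bound of the gradient method as a change of measure that is valid on every mode path.

Notations: A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For symmetric matrices, $\ge$ and $>$ refer to the semidefinite order, and tuples are compared componentwise. For $L\times L$ matrices indexed by modes, $V\preceq W$ means $v_{ij}\le w_{ij}$ for all $i,j$. For these matrices the product $\circ$, powers, $\exp$, $\log$ and the maximum $W\vee\delta$ are entrywise. A set is $\sigma$-compact if it is a countable union of compact sets. Closed, open, countable and semialgebraic sets are examples.

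\section{Stabilization for MJLS with Unknown Transition Probabilities}

\subsection{Problem Statement}

Consider the system
\begin{equation}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(0)=x_0, \label{sys}
\end{equation}
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and the matrices $A_i,B_i$ are known. The mode $\theta(k)$ is a Markov chain on $\{1,\dots,L\}$. Its transition matrix $\Lambda=(\lambda_{ij})$ is an unknown element of a known nonempty set $\cP$. No irreducibility is assumed, and the members of $\cP$ may have different zero patterns.

A \emph{controller} is any sequence of maps $u(k)=f_k(x_0,\theta(0),\dots,\theta(k))$, defined on all mode paths. It may depend on $\cP$ but not on $\Lambda$. This covers all causal feedback of states, inputs and modes, including nonlinear and adaptive feedback.

We need to weight paths by matrices that are not stochastic. For $W=(w_{ij})\succeq0$, a given $\theta(0)$, and a function $f$ of $\theta(0),\dots,\theta(k)$, put
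\[
\E^W_k f=\sum_{\theta(1),\dots,\theta(k)}w_{\theta(0)\theta(1)}\cdots w_{\theta(k-1)\theta(k)}\,f .
\]
For a transition matrix $\Lambda$ this is the ordinary expectation, also written $\E^\Lambda f$. The following definitions apply to any set $\cP$ of nonnegative matrices.

\begin{definition}
System \eqref{sys} is \emph{mean square stabilizable over} $\cP$ if there is one controller such that $\E_k^W|x(k)|^2\to0$ for all $W\in\cP$, all $x_0$ and all $\theta(0)$.
\end{definition}

\begin{definition}
The \emph{geometric hull} of $\cP$ is
\[
\geo(\cP)=\Big\{W_1^{t_1}\circ\cdots\circ W_q^{t_q}:\ q\ge1,\ W_s\in\cP,\ t_s>0,\ \sum_s t_s=1\Big\}.
\]
\end{definition}

\emph{Problem 1}: Decide when \eqref{sys} is mean square stabilizable over $\cP$, and construct a stabilizing controller.

\medskip
To state the Riccati condition, introduce the cost
\[
J^W=\sum_{k=0}^\infty \E_k^W\ell(k),\qquad \ell(k)=x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k).
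\]

\begin{assumption}\label{a1}
$R_i>0$ and $Q_i=C_i'C_i$ for $i=1,\dots,L$.
\end{assumption}

\begin{definition}
$(C,A)$ is \emph{exactly observable for} $W$ if, for each $\theta(0)$, only $x_0=0$ satisfies $C_{\theta(k)}A_{\theta(k-1)}\cdots A_{\theta(0)}x_0=0$ for all $k\ge0$ and all paths of positive $W$-weight.
\end{definition}

\begin{assumption}\label{a2}
$(C,A)$ is exactly observable for every $W\in\geo(\cP)$.
\end{assumption}

If all members of $\cP$ have the same zero pattern, Assumption \ref{a2} is the observability assumption of \cite{HLWZ}. Both assumptions hold for $Q_i=I$, $R_i=I$, so they do not restrict the systems considered in Problem 1.

For $S\ge0$ define
\[
\Upsilon_i(S)=R_i+B_i'SB_i,\qquad K_i(S)=-\Upsilon_i(S)^{-1}B_i'SA_i,
\]
\[
\cR_i(S)=Q_i+A_i'SA_i-A_i'SB_i\Upsilon_i(S)^{-1}B_i'SA_i .
\]
With $\cE_i^W(P)=\sum_jw_{ij}P_j$, the CARE at $W$ is
\begin{equation}
P_i=\cR_i(\cE_i^W(P)),\qquad i=1,\dots,L. \label{care}
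\end{equation}

\subsection{Solution to the Stabilization Problem}

Completing the square gives
\begin{multline}
x'Q_ix+u'R_iu+(A_ix+B_iu)'S(A_ix+B_iu)\\
=x'\cR_i(S)x+(u-K_i(S)x)'\Upsilon_i(S)(u-K_i(S)x). \label{cs}
\end{multline}
In particular $\cR_i$ is monotone. Define $P^0(W)=0$ and $P_i^{N+1}(W)=\cR_i(\cE_i^W(P^N(W)))$. These iterates increase with $N$, and by \eqref{cs} the minimum of $\sum_{k<N}\E_k^W\ell(k)$ is $x_0'P^N_{\theta(0)}(W)x_0$. Monotonicity also gives the comparison principle
\begin{equation}
Y\ge0,\quad \cR_i(\cE_i^W(Y))\le Y_i\ \text{ for all }i\qquad\Longrightarrow\qquad P^N(W)\le Y\ \text{ for all }N. \label{cmp}
\end{equation}

Let $\cS$ be the set of $W\succeq0$ for which there are matrices $Y_i>0$ and $G_i$ with
\begin{equation}
(A_i+B_iG_i)'\cE_i^W(Y)(A_i+B_iG_i)<Y_i,\qquad i=1,\dots,L. \label{lyap}
\end{equation}
The set $\cS$ contains $0$ and is open in the set of nonnegative matrices. It is also \emph{downward closed}: if $0\preceq V\preceq W\in\cS$, then $V\in\cS$. Hence, with
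\[
\rho(W)=\inf\{r>0:\ W/r\in\cS\},
\]
we have $W/r\in\cS$ if and only if $r>\rho(W)$.

The first lemma is the known result for a single matrix \cite{CV02,HLWZ}. We include a proof because $W$ need not be stochastic.

\begin{lemma}\label{l1}
Let $W\succeq0$.

(a) System \eqref{sys} is mean square stabilizable over $\{W\}$ if and only if $W\in\cS$.

(b) Let Assumption \ref{a1} hold and let $(C,A)$ be exactly observable for $W$. Then $P^N(W)>0$ for large $N$. Moreover, $W\in\cS$ if and only if \eqref{care} has a positive definite solution. This solution is unique and equals $\lim_NP^N(W)$.
\end{lemma}

\emph{Proof}. (a) If \eqref{lyap} holds, the feedback $u(k)=G_{\theta(k)}x(k)$ makes $\E_k^W[x(k)'Y_{\theta(k)}x(k)]$ decay geometrically.

Conversely, take stabilizing controls for the $n$ coordinate vectors and each initial mode, and superpose them. We obtain a controller that is linear in $x_0$, and an integer $T\ge1$ with $\E_T^W|x(T)|^2\le|x_0|^2/2$ for all $x_0$ and $\theta(0)$. Its first $T$ stages cost at most $c|x_0|^2$ for some $c$. Restarting it every $T$ steps gives $J^W\le2c|x_0|^2$. Thus, for any weights satisfying Assumption \ref{a1}, the iterates $P^N(W)$ are bounded and converge to a solution $P\ge0$ of \eqref{care}. For identity weights we have $P_i\ge I$, and \eqref{cs} gives \eqref{lyap} with $Y=P$ and $G_i=K_i(\cE_i^W(P))$.

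(b) The kernels of $P_i^N(W)$ decrease with $N$. A vector in all of them has zero optimal cost on every horizon. Since $R_j>0$, the optimal inputs and the vectors $C_{\theta(k)}x(k)$ then vanish on all paths of positive weight, so the vector is zero. Hence $P_i^{N_0}(W)\ge\varepsilon I$ for all $i$, for some $N_0$ and $\varepsilon>0$. If $W\in\cS$, the limit found in (a) is therefore positive definite. Also, every controller satisfies
\begin{equation}
\varepsilon\,\E_k^W|x(k)|^2\le\sum_{t=k}^{k+N_0-1}\E_t^W\ell(t), \label{win}
\end{equation}
so finite cost implies $\E_k^W|x(k)|^2\to0$.

Now let $P>0$ solve \eqref{care}. Summing \eqref{cs} shows that the feedback with gains $K_i(\cE_i^W(P))$ costs at most $x_0'P_{\theta(0)}x_0$. Hence $W\in\cS$ by (a). For any controller of finite cost the terminal term in this summation tends to zero, so its cost is at least $x_0'P_{\theta(0)}x_0$. This quadratic form is thus the optimal cost, and $P$ is unique. \eop

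We shall work with logarithms of the weights. The next lemma removes zero entries for that purpose. For compact $\cP$ and $\delta>0$, define the compact convex set
\[
\cZ_\delta=\operatorname{conv}\{\log(W\vee\delta):\ W\in\cP\}.
\]

\begin{lemma}\label{l2}
Let $\cP$ be a compact set of nonnegative matrices with $\geo(\cP)\subset\cS$. Then $\exp\cZ_\delta\subset\cS$ for all sufficiently small $\delta>0$.
\end{lemma}

\emph{Proof}. Suppose not. By Carath\'eodory's theorem there are $\delta_\nu\to0$ and matrices
\[
U_\nu=(W_{1,\nu}\vee\delta_\nu)^{t_{1,\nu}}\circ\cdots\circ(W_{q,\nu}\vee\delta_\nu)^{t_{q,\nu}}\notin\cS,\qquad q=L^2+1,
\]
with $W_{s,\nu}\in\cP$, $t_{s,\nu}\ge0$ and $\sum_st_{s,\nu}=1$. Passing to a subsequence, assume $W_{s,\nu}\to W_s\in\cP$ and $t_{s,\nu}\to t_s$. Let $b\ge1$ bound the entries of all $W_{s,\nu}\vee\delta_\nu$.

If $t_s>0$, the $s$th factor converges to $W_s^{t_s}$. If $t_s=0$, its entries are at most $b^{t_{s,\nu}}$, which tends to $1$. Thus $\limsup_\nu U_\nu\preceq U$, where $U\in\geo(\cP)$ is the product of the $W_s^{t_s}$ with $t_s>0$. Since $U\in\cS$ and $\cS$ is open and downward closed, $U_\nu\in\cS$ for large $\nu$. This is a contradiction. \eop

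For $W\in\cS$, let $X(W)$ be the positive definite solution of \eqref{care} for identity weights, and let $F_i(W)$ be the corresponding gains. By \eqref{cs},
\begin{equation}
X_i(W)=I+F_i(W)'F_i(W)+T_i(W), \label{XT}
\end{equation}
where $T_i(W)=(A_i+B_iF_i(W))'\cE_i^W(X(W))(A_i+B_iF_i(W))$.

\begin{lemma}\label{l3}
Let $\mathcal K\subset\cS$ be compact. There is $\kappa\in(0,1]$ such that $I\le X_i(W)\le\kappa^{-1}I$ for all $W\in\mathcal K$ and all $i$. Put $\eta=\kappa^2/8$ and $c=(1-\kappa/4)^{-1}$. Then, for $V,W\in\mathcal K$,
\begin{equation}
T_i(W)\le(1-\kappa)X_i(W),\qquad\text{and}\qquad X(V)\le cX(W)\ \text{ if }\ V\preceq e^\eta W. \label{sens}
\end{equation}
\end{lemma}

\emph{Proof}. We use identity weights throughout. Given $W\in\cS$, multiply $Y$ in \eqref{lyap} by a large constant so that
\[
I+G_i'G_i+(A_i+B_iG_i)'\cE_i^V(Y)(A_i+B_iG_i)<Y_i
\]
holds at $V=W$, and hence for $V$ near $W$. For these $V$, \eqref{cs} and \eqref{cmp} give $X(V)\le Y$. Compactness yields $\kappa$. By \eqref{XT}, $T_i(W)\le X_i(W)-I\le(1-\kappa)X_i(W)$.

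Let $V\preceq e^\eta W$, and omit the argument $W$ from $X,F,T$. Then
\[
\cR_i(\cE_i^V(cX))\le I+F_i'F_i+ce^\eta T_i=X_i+(ce^\eta-1)T_i\le[\kappa+ce^\eta(1-\kappa)]X_i .
\]
Since $e^\eta\le1+\kappa^2/4$, we have $e^\eta(1-\kappa)\le1-\kappa+\kappa^2/4=1-\kappa/c$. The bracket is therefore at most $c$, and \eqref{cmp} gives $X(V)\le cX$. \eop

We can now define the controller. Let $\cP$ be compact with $\geo(\cP)\subset\cS$. Choose $\cZ=\cZ_\delta$ by Lemma \ref{l2}, and choose $\kappa,\eta$ by Lemma \ref{l3} for $\mathcal K=\exp\cZ$. Let $D$ be the diameter of $\cZ$ and let $\Pi$ be the nearest-point projection onto $\cZ$, both in the Frobenius norm. Starting from any $Z(0)\in\cZ$, set
\begin{equation}
\begin{aligned}
u(k)&=F_{\theta(k)}(W(k))\,x(k),\qquad W(k)=\exp Z(k),\\
Z(k+1)&=\Pi\big(Z(k)+\eta\,e_{\theta(k)}e_{\theta(k+1)}'\big),
\end{aligned} \label{ctrl}
\end{equation}
where $e_1,\dots,e_L$ are the coordinate vectors of $\mathbb R^L$. Each observed jump slightly raises its own weight, and the result is projected back onto $\cZ$. The controller is causal, because $Z(k)$ depends only on $\theta(0),\dots,\theta(k)$.

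\begin{theorem}\label{t1}
Let $\cP$ be a nonempty $\sigma$-compact set of transition matrices, or more generally of nonnegative $L\times L$ matrices. The following are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is mean square stabilizable over $\cP$.
\item[(ii)] $\geo(\cP)\subset\cS$.
\item[(iii)] System \eqref{sys} is mean square stabilizable over every subset of $\cP$ with at most $L^2+1$ elements.
\end{itemize}
Under Assumptions \ref{a1} and \ref{a2}, and in particular for identity weights, they are also equivalent to:
\begin{itemize}
\item[(iv)] For every $W\in\geo(\cP)$, the CARE \eqref{care} has a positive definite solution, which is then unique.
\end{itemize}
If $\cP$ is compact and (ii) holds, the controller \eqref{ctrl} satisfies
\begin{equation}
\sup_{\Lambda\in\cP}\E_k^\Lambda|x(k)|^2\le\frac1\kappa\exp\Big(\frac{4D^2}{\kappa^2}-\frac{\kappa k}2\Big)|x_0|^2,\qquad k\ge0. \label{bound}
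\end{equation}
\end{theorem}

\emph{Proof}. The equivalence of (ii) and (iv) is Lemma \ref{l1}(b).

\emph{Necessity of (ii)}. Take a controller that stabilizes over $\cP$, and let $W=W_1^{t_1}\circ\cdots\circ W_q^{t_q}\in\geo(\cP)$. The $W$-weight of a path is the weighted geometric mean of its $W_s$-weights. The state $x(k)$ is the same function of the path for every $s$. H\"older's inequality therefore gives
\[
\E_k^W|x(k)|^2\le\prod_{s=1}^q\big(\E_k^{W_s}|x(k)|^2\big)^{t_s}\longrightarrow0 .
\]
By Lemma \ref{l1}(a), $W\in\cS$.

\emph{Sufficiency of (ii), compact case}. Apply \eqref{ctrl}. For each mode path put
\[
\omega(k)=\prod_{t<k}w_{\theta(t)\theta(t+1)}(t),\qquad H(k)=x(k)'X_{\theta(k)}(W(k))x(k),
\]
where $w_{ij}(t)$ are the entries of $W(t)$. We first prove decay under the path weights $\omega(k)$, and then compare them with the true weights.

The projection is nonexpansive, so $\|Z(k+1)-Z(k)\|_F\le\eta$. Hence $W(k+1)\preceq e^\eta W(k)$, whatever the value of $\theta(k+1)$. Fix $\theta(0),\dots,\theta(k)$ with $\theta(k)=i$. This determines $x(k+1)$, and \eqref{sens} gives
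\begin{align*}
\sum_jw_{ij}(k)\,H(k+1)\big|_{\theta(k+1)=j}
&\le c\sum_jw_{ij}(k)\,x(k+1)'X_j(W(k))x(k+1)\\
&=c\,x(k)'T_i(W(k))x(k)\le c(1-\kappa)H(k).
\end{align*}
We have $c(1-\kappa)\le1-3\kappa/4$ and $|x(k)|^2\le H(k)$. By induction,
\begin{equation}
\sum_{\theta(1),\dots,\theta(k)}\omega(k)|x(k)|^2\le\kappa^{-1}e^{-3\kappa k/4}|x_0|^2. \label{decay}
\end{equation}

Next fix $\Lambda\in\cP$ and put $Z^*=\log(\Lambda\vee\delta)\in\cZ$. As in \cite{Zin03}, nonexpansiveness gives
\begin{equation}
\|Z(t+1)-Z^*\|_F^2\le\|Z(t)-Z^*\|_F^2-2\eta\,(Z^*-Z(t))_{\theta(t)\theta(t+1)}+\eta^2 . \label{step}
\end{equation}
Summing over $t<k$ yields
\[
\sum_{t<k}(Z^*-Z(t))_{\theta(t)\theta(t+1)}\le\frac{D^2}{2\eta}+\frac{\eta k}2 .
\]
Since $\Lambda\preceq\exp Z^*$, it follows that on \emph{every} path
\begin{equation}
\prod_{t<k}\lambda_{\theta(t)\theta(t+1)}\le\exp\Big(\frac{D^2}{2\eta}+\frac{\eta k}2\Big)\,\omega(k). \label{reg}
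\end{equation}
Multiply \eqref{reg} by $|x(k)|^2$, sum over paths and use \eqref{decay}. As $D^2/(2\eta)=4D^2/\kappa^2$ and $\eta/2\le\kappa/16$, we obtain \eqref{bound}.

\emph{Sufficiency of (ii), general case}. Write $\cP$ as an increasing union of nonempty compact sets $\cP_\nu$. By the compact case, there is for each $\nu$ a controller with
\[
\E_k^\Lambda|x(k)|^2\le c_\nu\gamma_\nu^k|x_0|^2\quad\text{for all }\Lambda\in\cP_\nu,
\]
where $c_\nu\ge1$ and $0<\gamma_\nu<1$. Run these controllers in succession, each started from the current state and mode. Run the $\nu$th one for $\tau_\nu$ steps, where $c_\nu\gamma_\nu^{\tau_\nu}\le1/(2c_{\nu+1})$.

Fix $\Lambda\in\cP$, and let $a_\nu$ be the value of $\E_k^\Lambda|x(k)|^2$ at the start of the $\nu$th period. For all large $\nu$ we have $\Lambda\in\cP_\nu$, and so $c_{\nu+1}a_{\nu+1}\le a_\nu/2\le c_\nu a_\nu/2$. Throughout such a period $\E_k^\Lambda|x(k)|^2\le c_\nu a_\nu$, which tends to zero. This proves (i).

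\emph{Condition (iii)}. Clearly (i) implies (iii). Assume (iii), and let $W$ be a geometric mean of $W_1,\dots,W_q\in\cP$. At the entries where $W$ is positive, all the $W_s$ are positive. Apply Carath\'eodory's theorem to the logarithms of these entries. It gives a geometric mean $V$ of at most $L^2+1$ of the $W_s$ that agrees with $W$ there. Then $W\preceq V$, and $V\in\cS$ by the necessity part. Hence $W\in\cS$, which proves (ii). \eop

Theorem \ref{t1} also determines how fast one controller can make the state decay under the different candidates.

\begin{theorem}\label{t2}
Let $\cP$ be a nonempty $\sigma$-compact set of transition matrices, and let $r:\cP\to(0,\infty)$ be continuous. There is a controller with
\begin{equation}
\limsup_{k\to\infty}\big(\E^\Lambda|x(k)|^2\big)^{1/k}\le r(\Lambda)\qquad\text{for all }\Lambda\in\cP,\ x_0,\ \theta(0) \label{rate}
\end{equation}
if and only if
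\begin{equation}
\rho(\Lambda_1^{t_1}\circ\cdots\circ\Lambda_q^{t_q})\le r(\Lambda_1)^{t_1}\cdots r(\Lambda_q)^{t_q} \label{ratec}
\end{equation}
for all $q\ge1$, $\Lambda_s\in\cP$ and $t_s>0$ with $\sum_st_s=1$. In particular, the infimum of the achievable constant rates $r$ is $\sup_{W\in\geo(\cP)}\rho(W)$.
\end{theorem}

\emph{Proof}. The set $\cP_r=\{\Lambda/(b\,r(\Lambda)):\Lambda\in\cP,\ b>1\}$ is a continuous image of $\cP\times(1,\infty)$, so it is $\sigma$-compact. Since $\E_k^{\Lambda/z}f=z^{-k}\E^\Lambda f$ for $z>0$, a controller satisfies \eqref{rate} exactly when it stabilizes over $\cP_r$. The elements of $\geo(\cP_r)$ are the matrices
\[
\frac{\Lambda_1^{t_1}\circ\cdots\circ\Lambda_q^{t_q}}{b\,r(\Lambda_1)^{t_1}\cdots r(\Lambda_q)^{t_q}},\qquad b>1 .
\]
They all lie in $\cS$ exactly when \eqref{ratec} holds. Now apply Theorem \ref{t1}. \eop

\begin{corollary}\label{c1}
Let $\cP$ be a nonempty convex $\sigma$-compact set of transition matrices. System \eqref{sys} is mean square stabilizable over $\cP$ if and only if it is mean square stabilizable for each $\Lambda\in\cP$ separately. The infimum of the achievable constant rates is $\sup_{\Lambda\in\cP}\rho(\Lambda)$.
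\end{corollary}

\emph{Proof}. By the inequality of arithmetic and geometric means, $\Lambda_1^{t_1}\circ\cdots\circ\Lambda_q^{t_q}\preceq\sum_st_s\Lambda_s\in\cP$. Since $\cS$ is downward closed, both claims follow from Theorems \ref{t1} and \ref{t2}. \eop

\begin{remark}
Corollary \ref{c1} covers polytopic and partly unknown transition matrices, as considered in \cite{CABM99,dS06,ZB09,ZL10}. It requires neither common gains nor common Lyapunov matrices. For compact $\cP$, convex or not, condition (ii) has a finite certificate. Every element of $\geo(\cP)$ is dominated by an element of the compact subset $\exp\cZ$ of the open set $\cS$. Hence (ii) holds if and only if, for some integer $N$, the finitely many rounded matrices $\lceil NW\rceil/N$, $W\in\geo(\cP)$, lie in $\cS$. We do not claim that this test is efficient.
\end{remark}

\begin{remark}
For compact $\cP$, the controller \eqref{ctrl} also tolerates slow drift. Suppose that, given the past, $\theta(k+1)$ is drawn from row $\theta(k)$ of a matrix $\Lambda(k)\in\cP$ that may depend on $\theta(0),\dots,\theta(k)$. Suppose also that $\sum_{t<k}\|\Lambda(t+1)-\Lambda(t)\|_F\le b+\beta k$ on every path. Use \eqref{step} with $Z^*(t)=\log(\Lambda(t)\vee\delta)$. Replacing $Z^*(t)$ by $Z^*(t+1)$ changes a squared distance in $\cZ$ by at most $2D\delta^{-1}\|\Lambda(t+1)-\Lambda(t)\|_F$. The exponents in \eqref{reg} and \eqref{bound} therefore increase by at most $D(b+\beta k)/(\eta\delta)$. Exponential mean square stability persists if $2D\beta<\kappa\eta\delta$.
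\end{remark}

\section{Infinite-Horizon LQR for MJLS with Unknown Transition Probabilities}

\subsection{Problem Statement}

In this section $\cP$ is a nonempty compact set of transition matrices. Let $\mathcal M$ be the set of Borel probability measures on $\cP$, which is compact in the weak topology. For a prior $\mu\in\mathcal M$, put $\E^\mu=\int\E^\Lambda\mu(d\Lambda)$ and $J^\mu=\int J^\Lambda\mu(d\Lambda)$.

\medskip
\emph{Problem 2}: Minimize the Bayesian cost $J^\mu$, or the worst-case cost $\sup_{\Lambda\in\cP}J^\Lambda$, over all controllers.

\medskip
We use the classical device of treating the posterior as part of the state \cite{Mar67}. Define
\[
\bar\lambda_{ij}(\mu)=\int\lambda_{ij}\,\mu(d\Lambda),\qquad \mu^{ij}(d\Lambda)=\frac{\lambda_{ij}\,\mu(d\Lambda)}{\bar\lambda_{ij}(\mu)},
\]
with $\mu^{ij}=\mu$ if the denominator is zero. Set $\mu_0=\mu$ and $\mu_{k+1}=\mu_k^{\theta(k)\theta(k+1)}$. Under $\E^\mu$, the conditional probability of $\theta(k+1)=j$ given the past is $\bar\lambda_{\theta(k)j}(\mu_k)$. The corresponding Riccati equation is
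\begin{equation}
P_i(\mu)=\cR_i(S_i(\mu)),\qquad S_i(\mu)=\sum_j\bar\lambda_{ij}(\mu)P_j(\mu^{ij}),\qquad \mu\in\mathcal M,\ i=1,\dots,L. \label{bare}
\end{equation}
At a point mass it reduces to \eqref{care}. The next theorem shows that its bounded solvability is decided by the finite-dimensional equations in Theorem \ref{t1}(iv).

\subsection{Solution to the Infinite-Horizon LQR}

\begin{theorem}\label{t3}
Let $\cP$ be compact, and let Assumptions \ref{a1} and \ref{a2} hold. The conditions of Theorem \ref{t1} hold if and only if \eqref{bare} has a bounded positive semidefinite solution. In that case there is only one such solution, it is uniformly positive definite, and the following hold.

(a) For each $\mu\in\mathcal M$, the controller
\begin{equation}
u(k)=K_{\theta(k)}\big(S_{\theta(k)}(\mu_k)\big)x(k) \label{bayes}
\end{equation}
minimizes $J^\mu$, with optimal cost $x_0'P_{\theta(0)}(\mu)x_0$. It is exponentially mean square stabilizing for every $\Lambda$ in the support of $\mu$.

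(b) For each $x_0$ and $\theta(0)$,
\begin{equation}
\min_u\sup_{\Lambda\in\cP}J^\Lambda(u)=\max_{\mu\in\mathcal M}x_0'P_{\theta(0)}(\mu)x_0, \label{mm}
\end{equation}
and both extrema are attained. A minimizer satisfies $\E^\Lambda|x(k)|^2\to0$ for every $\Lambda\in\cP$. For a maximizing prior $\mu^*$, it agrees with \eqref{bayes} on all paths of positive probability under $\E^{\mu^*}$.
\end{theorem}

\emph{Proof}. The iterates $P^N(\Lambda)$ are continuous in $\Lambda$. The open sets $\{\Lambda\in\cP:P^N(\Lambda)>0\}$ increase with $N$, and they cover $\cP$ by Lemma \ref{l1}(b). By compactness, \eqref{win} holds with the same $N_0$ and $\varepsilon$ for all $\Lambda\in\cP$. By integration it holds under every $\E^\mu$.

\emph{Necessity}. Assume the conditions of Theorem \ref{t1}. The gains in \eqref{ctrl} are bounded by \eqref{XT}. By \eqref{bound}, there is thus a constant $M$ such that this controller has $J^\Lambda\le M|x_0|^2$ for all $\Lambda\in\cP$. Iterate \eqref{bare} from zero. By \eqref{cs}, the $N$th iterate gives the optimal $N$-stage Bayesian cost. The iterates therefore increase and are bounded by $MI$. Their pointwise limit solves \eqref{bare}, since the sum in \eqref{bare} is finite and $\cR_i$ is continuous.

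\emph{Sufficiency, uniqueness and (a)}. Let $P$ solve \eqref{bare} with $0\le P_i(\mu)\le bI$, where $b>0$. For any controller put
\[
v_k=\E^\mu[x(k)'P_{\theta(k)}(\mu_k)x(k)].
\]
Let $d(k)\ge0$ be the last term of \eqref{cs}, evaluated at time $k$ with $S=S_{\theta(k)}(\mu_k)$. Then
\begin{equation}
v_k-v_{k+1}=\E^\mu\ell(k)-\E^\mu d(k). \label{tel}
\end{equation}
Under \eqref{bayes} we have $d(k)=0$. So $v_k$ is nonincreasing, and \eqref{win} gives
\[
v_k\ge v_k-v_{k+N_0}\ge\varepsilon\,\E^\mu|x(k)|^2\ge(\varepsilon/b)v_k .
\]
Taking $k=0$ shows $P_i(\mu)\ge\varepsilon I$. The same inequalities give $\E^\mu|x(k)|^2\le M_1\gamma^k|x_0|^2$ for some $M_1$ and $\gamma\in(0,1)$.

For any controller with finite $J^\mu$, \eqref{win} gives $v_k\to0$. Summing \eqref{tel} yields
\begin{equation}
J^\mu=x_0'P_{\theta(0)}(\mu)x_0+\sum_{k=0}^\infty\E^\mu d(k). \label{val}
\end{equation}
Thus \eqref{bayes} is optimal. Since $P$ represents the optimal cost, it is unique.

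Let $\Lambda$ lie in the support of $\mu$, and choose $s\in(\gamma,1)$. The set $U=\{\tilde\Lambda\in\cP:\tilde\Lambda\succeq s\Lambda\}$ is a neighborhood of $\Lambda$ in $\cP$, so $\mu(U)>0$. Under \eqref{bayes},
\[
\mu(U)\,s^k\,\E^\Lambda|x(k)|^2\le\E^\mu|x(k)|^2\le M_1\gamma^k|x_0|^2 .
\]
This proves (a). Taking a prior whose support is $\cP$ gives condition (i) of Theorem \ref{t1}.

\emph{Proof of (b)}. Fix $x_0$ and $\theta(0)$. Let $\mathcal U$ be the set of controls for which $\sup_{\Lambda\in\cP}\E^\Lambda(|x(k)|^2+|u(k)|^2)$ decays exponentially. This set is convex, and it is nonempty by \eqref{bound}. For $u\in\mathcal U$, the cost $J^\Lambda(u)$ is a uniformly convergent series of polynomials in $\Lambda$. Hence $J^\mu(u)$ is finite, convex in $u$, and continuous and affine in $\mu$.

Fan's minimax theorem \cite{Fan53} allows the infimum and maximum to be exchanged for a real function that is convex in one variable on a convex set, and concave and upper semicontinuous in the other on a compact convex set. Therefore
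\[
\inf_{u\in\mathcal U}\max_{\mu\in\mathcal M}J^\mu(u)=\max_{\mu\in\mathcal M}\inf_{u\in\mathcal U}J^\mu(u).
\]
Use \eqref{bayes} before time $N$ and \eqref{ctrl} from then on. This control lies in $\mathcal U$, and its Bayesian cost is at most $x_0'P_{\theta(0)}(\mu)x_0+M\E^\mu|x(N)|^2$. Letting $N\to\infty$ shows that the infimum on the right equals $x_0'P_{\theta(0)}(\mu)x_0$. On the other hand, every control satisfies $\sup_\Lambda J^\Lambda\ge J^\mu\ge x_0'P_{\theta(0)}(\mu)x_0$. This proves \eqref{mm} with an infimum on the left.

Take a minimizing sequence. Since $R_i>0$, its inputs are bounded on each finite path that has positive probability for some $\Lambda\in\cP$. A diagonal subsequence converges on all these paths. Define the limit to be zero on the remaining paths. By Fatou's lemma, the limit attains the infimum. A minimizer has finite cost for each $\Lambda$, so it is stabilizing by \eqref{win}. It also minimizes $J^{\mu^*}$, so \eqref{val} gives the last assertion. \eop

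\begin{remark}
If $\cP=\{\Lambda\}$, then $\geo(\cP)=\{\Lambda\}$, equation \eqref{bare} is \eqref{care}, and \eqref{bayes} is the usual mode-dependent feedback. Theorems \ref{t1} and \ref{t3} then give the criterion, the optimal controller and the optimal cost of \cite[Theorem 3]{HLWZ}.
\end{remark}

\section{Numerical Examples}

Let $n=2$, $m=1$, $L=4$, $a>0$, and
\[
A_1=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\-1\end{bmatrix},\quad
A_2=\begin{bmatrix}a&0\\0&0\end{bmatrix},\quad
A_3=\begin{bmatrix}0&a\\0&0\end{bmatrix},
\]
with $A_4=0$ and $B_2=B_3=B_4=0$. The transition matrices have the form
\[
\Lambda(p,s,t)=\begin{bmatrix}0&p&1-p&0\\ s&0&0&1-s\\ t&0&0&1-t\\ 1&0&0&0\end{bmatrix}.
\]
For a geometric mean $W$ of such matrices, put $\alpha=w_{12}w_{21}$ and $\beta=w_{13}w_{31}$. In both examples below $\alpha+\beta>0$.

Start in mode $1$ with first state coordinate $\xi$ and input $u$. After two steps the system is back in mode $1$ with state $(a(\xi+u),0)'$ and weight $\alpha$, or with state $(a(\xi-u),0)'$ and weight $\beta$. The other paths enter mode $4$, which sets the state to zero. Since
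\[
\min_u\big[\alpha(\xi+u)^2+\beta(\xi-u)^2\big]=\frac{4\alpha\beta}{\alpha+\beta}\,\xi^2,
\]
we have $W\in\cS$ if and only if $4a^2\alpha\beta/(\alpha+\beta)<1$.

\medskip
\emph{Example 1 (two candidates)}. Let $\cP=\{\Lambda(0.1,1,1),\Lambda(0.9,1,1)\}$. On $\geo(\cP)$ we have $\alpha\beta=0.09$, and the minimum of $\alpha+\beta$ is $0.6$. The convex hull of $\cP$ contains a matrix with $\alpha=\beta=1/2$. For a fixed gain $u=g\xi$, the two-step growth factors of the two candidates have average $a^2(1+g^2)$, and both equal $a^2$ when $g=0$. This gives the following exact thresholds.
\begin{center}
\begin{tabular}{lc}
\hline
Stabilizable for each candidate separately & $a^2<25/9$\\
Stabilizable over $\cP$ (Theorem \ref{t1}) & $a^2<5/3$\\
Stabilizable for each matrix in the convex hull of $\cP$ & $a^2<1$\\
Stabilizable over $\cP$ by fixed mode-dependent gains & $a^2<1$\\
\hline
\end{tabular}
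\end{center}

Consider also the certainty equivalence rule that applies the minimizing input above for the currently most likely candidate, with any rule for ties. It multiplies $\xi$ by $1.8a$ on the branch that this candidate regards as unlikely. Follow the path that always takes that branch. The likelihoods are tied again after every two cycles, and these two cycles have probability $0.09$ under either candidate. Hence
\[
\E^\Lambda|x(4k)|^2\ge\big(0.09\,(1.8a)^4\big)^k\xi^2 .
\]
For $a^2=3/2$ the factor in parentheses exceeds $2$, so this rule diverges in mean square. The controller \eqref{ctrl} is exponentially stabilizing for the same system.

\medskip
\emph{Example 2 (a line segment)}. Let $\cP=\{\Lambda(p,p,1-p):0\le p\le1\}$. Here $\alpha=p^2$ and $\beta=(1-p)^2$, and the maximum of $4\alpha\beta/(\alpha+\beta)$ is $1/2$. By Corollary \ref{c1}, the system is stabilizable over $\cP$ exactly when $a^2<2$. A fixed gain must satisfy $a^2(1+g)^2<1$ at $p=1$ and $a^2(1-g)^2<1$ at $p=0$, which forces $a^2<1$. Thus, even for a polytope, no condition that certifies fixed gains can be necessary for stabilizability.

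\section{Conclusions}

The Riccati criterion for mean square stabilization of MJLS has been extended to transition matrices that are only known to lie in a $\sigma$-compact set. The exact condition is positive definite solvability of the CARE on the geometric hull of that set. For convex sets it reduces to stabilizability of each member. For compact sets we gave an explicit exponentially stabilizing controller and, under Assumptions \ref{a1} and \ref{a2}, solved the Bayesian and minimax quadratic problems. The transient constant in \eqref{bound} can be large, and we have not tried to optimize it.

\end{document}
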